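\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TE}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bw}{\boldsymbol\omega}
\newcommand{\pp}{\mathfrak p}

\begin{document}
\title[A freezing transition for CBO]{A freezing transition in the mean-field limit of consensus-based optimization in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean-field limit of consensus-based optimization (CBO) is known when the number of particles $N$ tends to infinity in a fixed dimension $d$. We study the anisotropic algorithm on separable, possibly nonconvex costs when $d\to\infty$, $N=e^{(\kappa+o(1))d}$ and the time step tends to zero. Under an explicit condition, the swarm converges to a nonlinear Fokker--Planck equation which in general is not the usual one. When the relative entropy of the Gibbs-weighted law exceeds $\kappa$, the weights condense on a few particles, the inverse temperature $\alpha$ is replaced by a smaller self-consistent value, and an additive noise appears. This identifies the exact exponential rate of $N$ at which the usual equation becomes valid; for large $\alpha$ it corresponds to $N\approx\alpha^{d/2}$. For strongly convex costs, weak noise and $\alpha\to\infty$, the new equation converges to the minimizer for every $\kappa>0$.
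\end{abstract}
\maketitle

{\small{\bf Keywords:} Consensus-based optimization, mean-field limit, high dimension, random energy model, condensation.}

\section{Introduction}

Many applications ask for a global minimizer of a nonconvex cost $\TE:\R^d\to\R$ using function values only. Among the metaheuristics for this task, consensus-based optimization (CBO) \cite{PTTM,CCTT} has the advantage that it can be analysed through a mean-field limit. Its anisotropic form was introduced in \cite{CJLZ} for high-dimensional problems. Given $\lambda,\sigma>0$, each of $N$ particles follows
\begin{equation}\label{sde}
dX^i=-\lambda(X^i-M)\,dt+\sigma\operatorname{diag}(X^i-M)\,dB^i,\qquad
M=\sum_{i=1}^Nw^iX^i,\qquad w^i=\frac{e^{-\alpha\TE(X^i)}}{\sum_je^{-\alpha\TE(X^j)}}.
\end{equation}
In computations the consensus point $M$ is updated only at the times $nh$. Solving \eqref{sde} exactly in between gives the scheme \cite[(4.1)]{CJLZ}
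\begin{equation}\label{scheme}
X^i_{n+1,k}=M_{n,k}+G^i_{n,k}(X^i_{n,k}-M_{n,k}),\qquad G^i_{n,k}=e^{-(\lambda+\sigma^2/2)h+\sigma\sqrt h\,\xi^i_{n,k}}.
\end{equation}
Here $k\le d$ labels the coordinates, the $\xi^i_{n,k}$ are independent standard Gaussians, and $M_n$, $w_n^i$ are computed from $(X_n^i)_i$ as in \eqref{sde}.

Huang and Qiu \cite{HQ} proved by compactness that the empirical measure of \eqref{sde} converges, as $N\to\infty$, to the solution of a nonlinear Fokker--Planck equation. Rates were obtained in \cite{FKR,GHV}, and estimates uniform in time in \cite{GHKV,BEZ}. In these works $d$ is fixed. The case for anisotropic noise rests on the fact that the \emph{limit equation} behaves well in every dimension \cite{CJLZ,FKR2}. This is clearest for a separable cost and product initial data,
\begin{equation}\label{sep}
\TE(x)=\sum_{k=1}^df(x_k),\qquad X^i_{0,k}\ \text{i.i.d.\ with law }\rho_0 .
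\end{equation}
Bonandin, Riedl and Veneruso \cite{BRV} showed that the mean-field dynamics then splits over the coordinates. Writing $\pi^b(dx)\propto e^{-bf(x)}\pi(dx)$ for the Gibbs tilt of a law $\pi$ on $\R$, the solution is $\bar\rho_t^{\otimes d}$, where
\begin{equation}\label{classical}
\partial_t\bar\rho_t=\frac{\sigma^2}2\partial_x^2\big((x-\bar m_t)^2\bar\rho_t\big)+\lambda\partial_x\big((x-\bar m_t)\bar\rho_t\big),\qquad \bar m_t=\int x\,\bar\rho_t^\alpha(dx).
\end{equation}
The algorithm, however, uses one set of weights for all coordinates, and the splitting is not exact for finite $N$, as Fiedler and Roith point out \cite[Remark 7]{FR}. How many particles does \eqref{classical} require when $d$ is large, and what does the swarm do when it has fewer?

This paper addresses both questions in the regime $N=e^{(\kappa+o(1))d}$. Let $H(\pi,b)$ be the relative entropy of $\pi^b$ with respect to $\pi$; it increases with $b$. For a curve of laws $\rho_t$ define $\theta_t$, $\beta_t$ and $q_t$ by
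\begin{equation}\label{order}
H(\rho_t,\theta_t)=\kappa,\qquad \beta_t=\min(\alpha,\theta_t),\qquad q_t=1-\beta_t/\alpha ,
\end{equation}
and let $m_t$ and $v_t$ be the mean and variance of $\rho_t^{\beta_t}$. The value $\alpha=\infty$, for which $q_t=1$, is allowed. Our main result, Theorem \ref{main}, states that each coordinate of the swarm converges to the solution of
\begin{equation}\label{new}
\partial_t\rho_t=\frac{\sigma^2}2\partial_x^2\Big(\big[(x-m_t)^2+q_tv_t\big]\rho_t\Big)+\lambda\partial_x\big((x-m_t)\rho_t\big).
\end{equation}
While $\theta_t\ge\alpha$ this is \eqref{classical}. When $\theta_t<\alpha$ the swarm is \emph{frozen}: the parameter $\alpha$ no longer affects the drift, and the diffusion no longer vanishes at $m_t$. The theorem also identifies the best cost in the swarm and shows that $\sum_i(w_n^i)^2$ has time average $q_t$.

The theorem assumes an explicit inequality on the limit, the renewal condition of Definition \ref{defR}. We verify it in three cases: when there is no freezing; for strongly convex $f$ with weak noise and all $\alpha,\kappa$; and for nonconvex $f$ with a unique nondegenerate minimizer, such as the Rastrigin function, for all $\lambda,\sigma,\alpha$ and all $\kappa$ above a constant independent of $\alpha$. There are two consequences.
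\begin{itemize}
\item Let $\kappa_*=\max_{t\le T}H(\bar\rho_t,\alpha)$. Equation \eqref{classical} describes the algorithm on $[0,T]$ if $\kappa>\kappa_*$, and under the renewal condition it does not if $\kappa<\kappa_*$. For a unique nondegenerate minimizer, $\kappa_*=\frac12\log\alpha+O(1)$ (Corollary \ref{threshold}).
\item A frozen swarm can still optimize. In the strongly convex case with $\alpha=\infty$, the solution of \eqref{new} converges to the minimizer for every $\kappa>0$ (Theorem \ref{longtime}).
\end{itemize}

At a single step, the costs $\TE(X^i_n)$ resemble the levels of Derrida's random energy model \cite{Derrida}. Its freezing and its Poisson--Dirichlet weights are classical \cite{Ruelle,BBM}. The same mechanism underlies weight collapse in particle filters \cite{BBL} and the entropy threshold for importance sampling \cite{CD}. Section \ref{sec3} adapts these static ideas to our setting. They suggest that a coordinate of $M_n$ fluctuates around $m_t$ with variance $q_tv_t$. Such fluctuations average out in the drift, which is linear in $M_n$, but not in the diffusion coefficient, which is quadratic.

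The difficulty is dynamic. In the frozen phase a few particles drive all the others, and they also suppress their own noise, so the particles that matter are exactly those for which independence fails. We first analyse a scheme that uses a fresh swarm at each step, and show that its best particles are replaced at every step. We then merge the fresh swarms into a single one by a change of measure. To our knowledge, neither \eqref{new} nor the sharp threshold has appeared before. We do not treat nonseparable costs, $\kappa=0$, the continuous-time system \eqref{sde}, or the dynamics after the renewal condition fails.

The following assumptions are in force throughout.

\begin{assum}\label{A1}
The cost and the initial data are as in \eqref{sep}, where:
\begin{itemize}
\item[(1)] $f$ is smooth, and each derivative of order at least two is bounded;
\item[(2)] $\min f=0$, the set $\{f=0\}$ is Lebesgue null, and $f(x)\ge cx^2-C$ for some $c,C>0$;
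\item[(3)] $\rho_0$ has a strictly positive Lipschitz density, and $\int e^{c|x|}\rho_0(dx)<\infty$ for some $c>0$.
\end{itemize}
\end{assum}

\begin{assum}\label{A2}
The horizon $T$ is fixed. The scheme \eqref{scheme} is run with $N=N_d$, $h=h_d$ and inverse temperature $\alpha_d>0$, where, as $d\to\infty$,
\[
\kappa_d:=\frac{\log N}d\to\kappa\in(0,\infty),\qquad \alpha_d\to\alpha\in(0,\infty],\quad \alpha_d\le e^{\sqrt d},\qquad h\to0,\quad h\ge d^{-1/20}.
\]
\end{assum}

The exponent $1/20$ is not optimized. We use it in the form $\sqrt d/h^2\le d^{3/5}\ll d^{13/20}\le h^7d$.

Section \ref{sec2} constructs the solution of \eqref{new}. Section \ref{sec3} studies the Gibbs weights of an independent sample, and Section \ref{sec4} the resampled scheme. The main theorem is proved in Section \ref{sec5} and its consequences in Section \ref{sec6}. The Appendix contains the estimates for a linear equation.

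\section{Well-posedness of the limit equation}\label{sec2}

We write $\pi(\varphi)=\int\varphi\,d\pi$ and $\|\pi-\pi'\|_*=\sup\{|\pi(\varphi)-\pi'(\varphi)|:\|\varphi\|_{C^4}\le1\}$. This distance metrizes weak convergence. A \emph{drive} is a pair $(a,z)$ of piecewise continuous functions on $[0,T]$ with $z\ge a^2$. It defines the linear diffusion
\begin{equation}\label{linear}
dX=-\lambda(X-a)\,dt+\sigma(X-a)\,dB+\sigma\sqrt{z-a^2}\,dW,
\end{equation}
where $B$ and $W$ are independent Brownian motions. Its generator is
\[
\LL_{a,z}=-\lambda(x-a)\partial_x+\tfrac{\sigma^2}2(x^2-2ax+z)\partial_x^2,
\]
and we put $\LL_y=\LL_{y,y^2}$. The next lemma is proved in the Appendix.

\begin{lem}\label{lin}
Let $0\le s\le t\le T$.
\begin{enumerate}
\item For $p\ge2$, $\EE|X_t|^p\le C\big(1+\EE|X_s|^p+\int_s^tz^{p/2}\big)$.
\item If $X_0\sim\rho_0$, then $X_t$ has a density that is bounded and Lipschitz, uniformly in the drive. On each compact set it has a positive lower bound, which depends on the drive only through an upper bound for $\int_0^tz$.
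\item Let $\pi_t,\pi_t'$ be the laws for the drives $(a,z),(a',z')$, both started at time $s$ from $\pi$. If $(a'-a,z'-z)=g+\tilde g$, then, with $C$ depending on the drives only through $\sup z$,
\[
\|\pi'_t-\pi_t\|_*\le C\big(1+\pi(|x|^3)\big)\Big[\int_s^t|g|+\Big(1+\int_s^tz'\Big)\sup_{s\le r\le t}\Big|\int_s^r\tilde g\Big|\Big].
\]
\end{enumerate}
\end{lem}

Call a law \emph{$K$-admissible} if it is the law of some $X_t$ with $X_0\sim\rho_0$ and $\int_0^tz\le K$. Note that
\[
H(\pi,b)=-b\pi^b(f)-\log\pi(e^{-bf}),\qquad \partial_b\pi^b(f)=-\operatorname{Var}_{\pi^b}(f),\qquad\partial_bH=b\operatorname{Var}_{\pi^b}(f).
\]

\begin{lem}\label{tilt}
Let $I\subset(0,\infty)$ be compact.
\begin{enumerate}
\item For all $\pi$, $b\ge0$ and $j\in\mathbb N$, we have $\pi^b(f^j)\le\pi(f^j)$ and $H(\pi,b)\le b\pi(f)$. In particular, $\pi^b(x^{2j})\le C(1+\pi(x^{2j}))$ with $C$ independent of $b$.
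\item Uniformly over $K$-admissible $\pi$, $\operatorname{Var}_{\pi^b}(f)\ge c>0$ for $b\in I$, and $H(\pi,b)\to\infty$ as $b\to\infty$.
\item There is $\delta_0=\delta_0(K,I)\in(0,1]$ with the following property. If $\pi$ is $K$-admissible, $\|\pi'-\pi\|_*\le\delta_0$, $b,b'\in I$, and $\varphi$ is smooth with derivatives of polynomial growth, then
\[
|(\pi')^{b'}(\varphi)-\pi^b(\varphi)|+|H(\pi',b')-H(\pi,b)|\le C_\varphi\big(\|\pi'-\pi\|_*+|b'-b|\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
For (1), $f^j$ and $e^{-bf}$ are negatively correlated, and $-\log\pi(e^{-bf})\le b\pi(f)$ by Jensen's inequality. The variance bound in (2) follows from the lower bound on the density. Moreover $\pi^b(f>\eta)\le e^{-b\eta/2}/\pi(f\le\eta/2)\to0$ as $b\to\infty$, whereas $\pi(f\le\eta)\le C\operatorname{Leb}\{f\le\eta\}\to0$ as $\eta\to0$. Hence $H\to\infty$. For (3), $\varphi e^{-bf}$ is bounded in $C^4$ and Lipschitz in $b\in I$, and $\pi(e^{-bf})\ge c$.
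\end{proof}

By a solution of \eqref{new} we mean the marginal laws $\rho_t$ of a solution of \eqref{linear} with $X_0\sim\rho_0$ and drive
\begin{equation}\label{drive}
(a_t,z_t)=(m_t,\ m_t^2+q_tv_t).
\end{equation}

\begin{proposition}\label{wp}
Equation \eqref{new} has a unique solution on $[0,T]$, and $\theta_t,m_t,v_t,q_t$ are continuous. The laws $\rho_t$ are $K$-admissible with $K$ independent of $\alpha$ and $\kappa$. Equation \eqref{classical} also has a unique solution, admissible with the same $K$.
\end{proposition}

\begin{proof}
By Lemma \ref{tilt}, on $K$-admissible laws $\theta$ stays in a compact subset of $(0,\infty)$, and the right side of \eqref{drive} is a Lipschitz function of $\rho_t$ for $\|\cdot\|_*$. Also $z_t\le\rho_t^{\beta_t}(x^2)\le C(1+\rho_t(x^2))$, with $C$ independent of $\alpha,\kappa$. By Lemma \ref{lin}(1), the map that sends a drive to the drive \eqref{drive} of its laws preserves the set $\{z_t\le C_1e^{C_1t}\}$ for a suitable $C_1$. Every fixed point lies in this set by Gronwall's inequality. By Lemma \ref{lin}(3) with $\tilde g=0$, the map is a contraction in an exponentially weighted supremum norm. For \eqref{classical}, take $\beta\equiv\alpha$.
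\end{proof}

Put $\nu_t=\rho_t^{\theta_t}$ and $u_t=\nu_t(f)$. These will be the law of a coordinate of the best particle and its cost per coordinate.

\begin{definition}\label{defR}
For $w\in[0,1]$ let
\[
\Gamma_t(w)=\nu_t\Big(\lambda w(x-m_t)f'-\tfrac{\sigma^2}2\big[(2w-w^2)(x-m_t)^2+w^2v_t\big]f''+\tfrac{\sigma^2\theta_t}2\big[(x-m_t)^2+w^2v_t\big]f'^2\Big).
\]
The \emph{renewal condition} holds if $\Gamma_t(w)>0$ for all $w\in[0,1]$ and all $t\in[0,T]$ with $\theta_t\le\alpha$.
\end{definition}

We shall see that $\Gamma_t(w)$ bounds from below the rate at which a leading particle of weight $w$ falls behind $u_t$. Over longer times, a leading particle falls behind without any condition.

\begin{lem}\label{strict}
For $s<t$, let $\nu_{s,t}$ be the law at time $t$ of \eqref{linear} with drive \eqref{drive}, started at time $s$ from $\nu_s$. Then $\nu_{s,t}(f)>u_t$.
\end{lem}

\begin{proof}
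Let $X$ have the laws $\rho_t$. Then $\nu_{s,t}$ has density $\EE[(d\nu_s/d\rho_s)(X_s)\mid X_t]$ with respect to $\rho_t$. By Jensen's inequality, its relative entropy is strictly less than $\kappa$ unless $f(X_s)$ is a function of $X_t$.

Now $X_t=\Phi X_s+R$, where $(\Phi,R)$ is independent of $X_s$, $\Phi$ is lognormal, and $X_s$ has a positive density. Suppose $f(X_s)=g(X_t)$ a.s. Then $f(x)=g(\Phi x+R)$ for a.e.\ $x$, for almost every value of $(\Phi,R)$. Comparing two values with different $\Phi$ shows that $f$ is invariant under a strict affine contraction. So $f$ is constant, which is false.

The claim now follows from the Gibbs variational inequality
\[
\operatorname{Ent}(\nu_{s,t}\,|\,\rho_t)+\theta_t\nu_{s,t}(f)\ge-\log\rho_t(e^{-\theta_tf})=\kappa+\theta_tu_t.\qedhere
\]
\end{proof}

\section{Gibbs weights of an independent sample}\label{sec3}

Write $\av{c}=\av{c_k}=\frac1d\sum_kc_k$. Call $P=\bigotimes_{k\le d}\pi_k$ \emph{$K$-regular} if the $\pi_k$ are the laws at some time $t\le T$ of \eqref{linear}, started from $\rho_0$, with drives $(y_k,y_k^2)$ such that $\av{\int_0^ty_k^8}\le K$. Then $\av{\pi_k(x^8)}\le C$, and at least half of the $\pi_k$ are $K'$-admissible, with $K'=K'(K,T)$. From now on, constants may depend on $K$ but not on $d$ or $P$, and $d$ is large. \emph{With high probability} (w.h.p.) means with probability $1-O(1/d)$.

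Put $\hat H(b)=\av{H(\pi_k,b)}$, $\hat u(b)=\av{\pi_k^b(f)}$ and $P^b=\bigotimes_k\pi_k^b$. In analogy with \eqref{order}, define
\[
\hat H(\hat\theta)=\kappa_d,\qquad\hat\beta=\min(\alpha_d,\hat\theta),\qquad\hat q=1-\hat\beta/\alpha_d,\qquad\hat u=\hat u(\hat\theta),
\]
and let $\hat m_k,\hat v_k$ be the mean and variance of $\pi_k^{\hat\beta}$. By Lemma \ref{tilt}, $\hat\theta$ and $\hat\beta$ lie in a compact subset of $(0,\infty)$ on which $c\le-\hat u'(b)\le C$. We have
\begin{equation}\label{ell}
P^b(dx)=\ell_b(x)\,NP(dx),\qquad\ell_b(x)=\exp\big(-(\kappa_d-\hat H(b))d-b(\TE(x)-\hat u(b)d)\big).
\end{equation}
Let $X^1,\dots,X^N$ be i.i.d.\ with $K$-regular law $P$. Let $w^i$ and $M$ be their weights and consensus point at inverse temperature $\alpha_d$, and let $Q=\sum_i(w^i)^2$. A point $x$ is \emph{elite} if $\TE(x)\le(\hat u+h^5)d$. Taking $b=\hat\theta$ in \eqref{ell} gives
\begin{equation}\label{count}
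NP(\TE\le\hat ud+r)\le e^{\hat\theta r},\qquad r\in\R .
\end{equation}

\begin{lem}\label{rem}
W.h.p., $|\min_i\TE(X^i)-\hat ud|\le2\sqrt d$, there are at most $e^{Ch^5d}$ elite particles, and $w^i\le e^{C\sqrt d}\ell_{\hat\beta}(X^i)$ for all $i$.
\end{lem}

\begin{proof}
The lower bound on the minimum and the bound on the number of elite particles follow from \eqref{count} and Markov's inequality.

Let $b\in\{\hat\beta,\hat\theta\}$. By the Berry--Esseen theorem, the window $\sqrt d\le\TE-\hat u(b)d\le2\sqrt d$ has $P^b$-probability at least $c$. By \eqref{ell} and Chebyshev's inequality, w.h.p.\ it contains at least $c\exp((\kappa_d-\hat H(b))d+b\sqrt d)$ particles. For $b=\hat\theta$ this gives the upper bound on the minimum. If $\alpha_d=\hat\beta$, it gives a lower bound on $\sum_je^{-\alpha_d\TE(X^j)}$, and the last claim follows. If $\alpha_d>\hat\theta$, then
\[
w^i\le e^{-\hat\theta(\TE(X^i)-\min_j\TE(X^j))}\le e^{2\hat\theta\sqrt d}\ell_{\hat\theta}(X^i).\qedhere
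\]
\end{proof}

The next lemma says that the coordinates of an elite particle look like samples of $\pi_k^{\hat\theta}$, that those of a particle drawn with the weights look like samples of $\pi_k^{\hat\beta}$, and that distinct particles look independent. An \emph{array} is a sequence $F=(F_k)_{k\le d}$ of measurable functions on $\R^r$, $r\le3$, with $|F_k(x)|\le1+|x|^2$. For each slot $j\le r$, let $(p^i_j,b_j)$ be either $(w^i,\hat\beta)$ or $(\one_{\{X^i\text{ elite}\}},\hat\theta)$. Put
\[
\operatorname{Dev}_F(x^1,\dots,x^r)=\big|\big\langle F_k(x_k^1,\dots,x_k^r)-(\pi_k^{b_1}\otimes\dots\otimes\pi_k^{b_r})(F_k)\big\rangle\big| .
\]

\begin{lem}\label{types}
Fix $C_0$ and a deterministic family of at most $e^{C_0h^5d}$ arrays. W.h.p., for every array in the family and every choice of slots,
\[
\sum_{i_1,\dots,i_r\ \mathrm{distinct}}p_1^{i_1}\cdots p_r^{i_r}\big(\operatorname{Dev}_F(X^{i_1},\dots,X^{i_r})-h^2\big)_+\le h^2 .
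\]
\end{lem}

\begin{proof}
The second derivative of $s\mapsto\log(\bigotimes_j\pi_k^{b_j})(e^{sF_k})$ is the variance of $F_k$ under the law $\mu\propto\exp(sF_k-\sum_jb_jf(x^j))\,\pi_k^{\otimes r}$. Let $S=\sum_jf(x^j)$. For $|s|\le s_0$ small, the exponent lies between $-C(1+S)$ and $C-cS$. Jensen's inequality gives first $\mu(e^{cS})\le Ce^{C\pi_k(f)}$ and then $\mu(S^2)\le C(1+\pi_k(f))^2$. The average of these variances over $k$ is therefore bounded. By Chernoff's bound, $(\operatorname{Dev}_F-h^2)_+$ has mean at most $Ce^{-ch^4d}$ under $\bigotimes_jP^{b_j}$.

On the event of Lemma \ref{rem} we have $p_j^i\le e^{Ch^5d}\ell_{b_j}(X^i)$. By \eqref{ell}, the sum restricted to this event has mean at most $e^{Ch^5d-ch^4d}$. Markov's inequality and a union bound conclude the proof.
\end{proof}

\begin{lem}\label{overlap}
$\EE Q-\hat q\to0$, uniformly over $K$-regular $P$.
\end{lem}

\begin{proof}
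We may assume that $\hat\theta\to\theta$. With $Z(b)=\sum_ie^{-b\TE(X^i)}$, put $Q(b)=Z(2b)/Z(b)^2$. This is nondecreasing in $b$, because $\log Z$ is convex, and it lies in $[0,1]$. It therefore suffices to show that $\EE Q(b)\to1-\theta/b$ for each fixed $b>\theta$.

Under $P^{\hat\theta}$, the variable $S=\TE-\hat ud$ is centered with variance $s^2\asymp d$. Let $\chi$ be its characteristic function. Lyapunov's theorem gives $\chi(t/s)\to e^{-t^2/2}$. For admissible $\pi_k$, the law of $f$ under $\pi_k^{\hat\theta}$ dominates a fixed multiple of the uniform law on a fixed interval. Hence $|\chi(t)|\le e^{-cd\min(t^2,1)}$.

Let $\varphi$ be continuous and integrable with compactly supported Fourier transform. By Fourier inversion and dominated convergence, $\sqrt{2\pi}\,s\,\EE\varphi(S-r)$ is bounded uniformly in $r$, and it tends to $\int\varphi$ if $r=o(s)$. As in the usual local limit theorem \cite[Chapter 10]{Breiman}, both statements extend to indicators of bounded intervals.

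Let $r_d=\hat ud+\hat\theta^{-1}\log(\sqrt{2\pi}s)$. By \eqref{ell}, for bounded intervals $J$ and all $r\in\R$,
\[
NP(\TE-r_d\in J)\to\int_Je^{\theta r}dr,\qquad NP(\TE-r_d\in[r,r+1])\le Ce^{\hat\theta r}.
\]
So the points $\TE(X^i)-r_d$ converge to a Poisson process of intensity $e^{\theta r}dr$. The expected number of points below $-R$ is $O(e^{-\hat\theta R})$. The points above $R$ contribute $O(e^{-(b-\hat\theta)R})$ in mean to $e^{br_d}Z(b)$. Thus $Q(b)$ converges in law to its analogue for the Poisson process. There the partition function has Laplace exponent $\psi(t)=Ct^{\theta/b}$. The Mecke formula and the identity $Z^{-2}=\int_0^\infty te^{-tZ}dt$ give the mean
\[
-\int_0^\infty t\psi''(t)e^{-\psi(t)}dt=1-\theta/b.\qedhere
\]
\end{proof}

\begin{lem}\label{moments}
For any product law, $\EE M_k^8\le C(1+\pi_k(x^8))$ with $C$ depending only on $f$. Uniformly over $K$-regular $P$,
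\[
\av{|\EE M_k-\hat m_k|}+\av{|\EE M_k^2-\hat m_k^2-\hat q\hat v_k|}\to0 .
\]
\end{lem}

\begin{proof}
Given all other variables, $w^i$ is a decreasing function of $f(X_k^i)$. Hence $\EE[w^if(X^i_k)^4]\le\pi_k(f^4)/N$. Since $M_k^8\le\sum_iw^i(X_k^i)^8$, the first claim follows.

For deterministic signs $s_k$, apply Lemma \ref{types} with weighted slots to $s_kx$, $s_kx^2$ and $s_kxx'$. W.h.p.,
\[
\av{s_kM_k}=\av{s_k\hat m_k}+O(h^2),\qquad\av{s_kM_k^2}=\av{s_k(\hat m_k^2+Q\hat v_k)}+O(h^2).
\]
By the first claim, the exceptional event contributes $o(1)$ to the expectations. Take expectations, use Lemma \ref{overlap}, and let $s_k$ be the signs of the differences to be estimated.
\end{proof}

\section{Identification of the limit via a resampled scheme}\label{sec4}

Let $L=\lfloor T/h\rfloor$. A \emph{particle} $\omega$ consists of an initial position and multipliers $(G_{n,k})_{n<L,\,k\le d}$; denote its law by $\pp$. For $y=(y_0,\dots,y_L)\in(\R^d)^{L+1}$, let $X_n^y(\omega)$ solve \eqref{scheme} with $y_n$ in place of $M_n$. A \emph{swarm} $\bw$ is an $N$-tuple of independent particles. Let $M_n(y,\bw)$ be the consensus point of its positions $X_n^y$. It depends on $y$ only through $y_0,\dots,y_{n-1}$.

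Put $y_k(t)=y_{\lfloor t/h\rfloor,k}$, and let $\rho_{t,k}$ be the law of \eqref{linear} with drive $(y_k,y_k^2)$, started from $\rho_0$. For fixed $y$, $X_n^y$ has law $P_n=\bigotimes_k\rho_{nh,k}$. The quantities of Section \ref{sec3} for $P_n$ receive an index $n$.

Take independent swarms $\bw^0,\dots,\bw^L,\bw^*,\bw^{**}$ and independent variables $\zeta_{n,k}$ with density $\frac12e^{-|x|}$. The \emph{resampled scheme} is
\begin{equation}\label{resampled}
y_n=M_n(y,\bw^n)+\delta\zeta_n,\qquad\delta=e^{-h^7d}.
\end{equation}
The small perturbation gives $y$ a density, which is needed in Section \ref{sec5}. Let $\FF_n$ be generated by $\bw^*$, $\bw^{**}$ and $(\bw^j,\zeta_j)_{j<n}$. Given $\FF_n$, the positions of $\bw^n$ at step $n$ are i.i.d.\ with law $P_n$. Let $Q_n$ be the sum of their squared weights.

Lemmas \ref{moments} and \ref{lin}(1) give $\EE y_{n,k}^8\le C(1+h\sum_{j<n}\EE y_{j,k}^8)$, so $\EE y_{n,k}^8\le C$. Therefore the event
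\[
\Omega_K=\Big\{\Big\langle\int_0^Ty_k^8\Big\rangle\le K\Big\}
\]
has probability tending to $1$ as $K\to\infty$, uniformly in $d$. On it every $P_n$ is $K$-regular. It suffices to argue on $\Omega_K$ for each fixed $K$. We apply the lemmas of Section \ref{sec3} conditionally, on the $\FF_n$-measurable event that $P_n$ is $K$-regular.

With $(a,z)$ as in \eqref{drive}, let
\[
\Delta_k=\Big(1+\int_0^Ty_k^2\Big)\sup_{t\le T}\Big|\int_0^t(y_k-a,\ y_k^2-z)\Big| .
\]

\begin{proposition}\label{conv}
In probability, $h\sum_{nh\le t}Q_n\to\int_0^tq_s\,ds$ for each $t\le T$, and
\begin{equation}\label{small}
\Big\langle\sup_{t\le T}\|\rho_{t,k}-\rho_t\|_*\Big\rangle+\av{\Delta_k\wedge1}+\max_{n\le L}\big(|\hat\theta_n-\theta_{nh}|+|\hat u_n-u_{nh}|\big)\to0 .
\end{equation}
\end{proposition}

\begin{proof}
On $[nh,(n+1)h)$ put $(\hat a_k,\hat z_k)=(\hat m_{n,k},\hat m_{n,k}^2+\hat q_n\hat v_{n,k})$. Let
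\[
R_k=\sup_{t\le T}\Big|\int_0^t(y_k-\hat a_k,\ y_k^2-\hat z_k)\Big| .
\]
Split the integrand into its $\FF_n$-conditional mean and a martingale difference. The martingale part contributes $O(\sqrt h)$ in $L^2$, by Doob's inequality. By Lemma \ref{moments}, the remaining part contributes $o(1)$ to $\av{R_k}$ on $\Omega_K$. Hence $\av{R_k}\to0$ in probability. Put $r_k=1\wedge\big(R_k(1+\int_0^T y_k^2)\big)$. Since $1\wedge x\le\sqrt x$, the Cauchy--Schwarz inequality gives $\av{r_k}\to0$ in probability.

Let $D_k(t)=\delta_0\wedge\sup_{s\le t}\|\rho_{s,k}-\rho_s\|_*$ and $D(t)=\av{D_k(t)^2}^{1/2}$. At most a fraction $D(t)^2/\delta_0^2$ of the coordinates have $D_k(t)=\delta_0$. For these we use Lemma \ref{tilt}(1) and the Cauchy--Schwarz inequality, and for the others Lemma \ref{tilt}(3). For $b$ in a compact set, this gives
\[
|\hat H_n(b)-H(\rho_{nh},b)|+|\hat u_n(b)-\rho_{nh}^b(f)|\le CD(nh).
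\]
Since $\partial_bH\ge c$,
\begin{equation}\label{param}
|\hat\theta_n-\theta_{nh}|+|\hat\beta_n-\beta_{nh}|+|\hat q_n-q_{nh}|+|\hat u_n-u_{nh}|\le CD(nh)+o(1).
\end{equation}
Consequently, as long as $D_k(t)<\delta_0$,
\begin{equation}\label{drivediff}
|(\hat a_k-a,\hat z_k-z)(t)|\le C(D_k(t)+D(t))+o(1).
\end{equation}
Apply Lemma \ref{lin}(3) with $g=(\hat a_k-a,\hat z_k-z)$, up to the first time at which $D_k=\delta_0$. We obtain, for all $k$ and $t$,
\[
D_k(t)\le C\int_0^t(D_k+D)\,ds+Cr_k+o(1).
\]
Taking the mean square over $k$ and using Gronwall's inequality gives $D(T)\to0$ in probability. Now \eqref{small} follows from \eqref{param} and \eqref{drivediff}. The claim on $Q_n$ follows from Lemma \ref{overlap}, \eqref{param} and the same martingale estimate.
\end{proof}

A particle $\omega$ is \emph{elite at step $n$} if $\TE(X_n^y(\omega))\le(\hat u_n+h^5)d$. The next statement is the only place where the renewal condition is used.

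\begin{proposition}\label{renewal}
Assume the renewal condition. With probability tending to $1$, for all $l\ne n$, no particle of $\bw^l$ or $\bw^*$ is elite at both steps $l$ and $n$.
\end{proposition}

\begin{proof}
Choose $\eta_d\to0$ so slowly that the left side of \eqref{small} is at most $\eta_d$ with probability tending to $1$. Let $\Omega$ be the intersection of this event with $\Omega_K$; it depends only on $y$. Call $k$ \emph{good} if $\sup_t\|\rho_{t,k}-\rho_t\|_*\le\sqrt{\eta_d}$. On $\Omega$ the fraction of bad coordinates is $o(1)$. In Steps 1--4 we show that, for $l<n$, the claim fails on $\Omega$ with total probability $O(L/d)$. All errors below are uniform in the steps and the particles.

$\bullet$ \emph{Step 1: Statistics of an elite particle.}
Apply Lemmas \ref{rem} and \ref{types} to $\bw^*$ at every step, given $y$, and to $\bw^j$ at step $j$, given $\FF_j$. The arrays are those that appear below, up to constant factors. Polynomially many of them are fixed. At step $j$ there are also boundedly many for each elite particle of $\bw^*$ at a step $l\le j$, and for each elite particle of $\bw^l$ at a step $l<j$. These are $\FF_j$-measurable, and their number is $e^{O(h^5d)}$. We may also assume that all $|\zeta_{j,k}|\le d$.

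Let $x\in\R^d$ be the position at step $l$ of a particle of $\bw^l$ or $\bw^*$ that is elite at that step, and put $s=lh$. Use the arrays $x^2$, $R^{-2}x^4\one_{|x|\le R}$ and $(|x|-R/2)_+^2$; the first and last are convex. For all $j$ and all integers $1\le R\le\lceil1/h\rceil$, we get
\begin{equation}\label{tails}
\av{x_k^2+y_{j,k}^2+x_k^4\one_{|x_k|\le R}}\le C,\qquad\av{x_k^2\one_{|x_k|>R}+y_{j,k}^2\one_{|y_{j,k}|>R}}\le CR^{-2}.
\end{equation}
Fix $j\ge l$ and write $m=m_{jh}$, $v=v_{jh}$. Let $w$ be the weight of the particle if $j=l$ and it belongs to $\bw^l$, and let $w=0$ otherwise. We claim that
\begin{gather}
\av{y_{j,k}}=m+o(1),\qquad\av{y_{j,k}^2}=m^2+Q_jv+o(1),\qquad w(\theta_s-\beta_s)=o(1),\label{ystat}\\
\av{\LL_{y_{j,k}}f(x_k)}=\nu_s\Big(-\lambda(1-w)(x-m)f'+\tfrac{\sigma^2}2\big[(1-w)^2(x-m)^2+(Q_j-w^2)v\big]f''\Big)+o(1).\label{self}
\end{gather}
In proving this, the tilts of $\rho_{t,k}$ may be replaced by those of $\rho_t$. This follows from Lemma \ref{tilt}(3) on good coordinates, and from Lemma \ref{tilt}(1) and the Cauchy--Schwarz inequality on bad ones. The first two relations in \eqref{ystat} then follow as in Lemma \ref{moments}. For the third, the array $f$ gives $|\av{f(x_k)}-\hat u_l|\le Ch^2$ and $w|\av{f(x_k)}-\hat u_l(\hat\beta_l)|\le Ch^2$, while $\hat u_l(\hat\beta_l)-\hat u_l\ge c(\hat\theta_l-\hat\beta_l)$.

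For \eqref{self}, write $\LL_yf(x)=A_0(x)+A_1(x)y+A_2(x)y^2$, where $|A_i(x)|\le C(1+|x|)^{2-i}$, and expand $y_j$ as a weighted sum.

Suppose first that $j=l$ and the particle belongs to $\bw^l$. Then every term is an array with one elite slot and at most two weighted slots. By Lemma \ref{types}, given $x_k$ we may treat $y_{j,k}$ as a variable with mean $wx_k+(1-w)m$ and variance $(Q_j-w^2)v$. This is \eqref{self}.

Otherwise $x$ is $\FF_j$-measurable. We use the arrays $\sqrt hA_1(x_k)\one_{|x_k|\le h^{-1/2}}\,x'$, $A_2(x_k)x'^2$ and $A_2(x_k)x'x''$, with weighted slots $x',x''$. The truncation costs $O(\sqrt h)$ by \eqref{tails}. Together with $\av{A_i(x_k)}=\nu_s(A_i)+o(1)$, this gives \eqref{self} with $w=0$.

$\bullet$ \emph{Step 2: Short lags.}
Let $t=nh>s$. Let $X^k_r$ solve \eqref{linear} with drive $(y_k,y_k^2)$, started at time $s$ from $x_k$. Put $\phi_k=\EE f(X^k_t)$, with $x$ and $y$ held fixed. Suppose that $t-s\le\tau$, and let $\epsilon$ denote errors that vanish when first $d\to\infty$ and then $\tau\to0$.

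By \eqref{tails}, $\av{\EE|X_r^k-x_k|^2}\le C\tau$ for $r\in[s,t]$. Moreover,
\[
|\LL_yf(X)-\LL_yf(x)|\le C|X-x|(1+|x|+|X|+|y|)+C(x^2+y^2)(1\wedge|X-x|).
\]
It\^o's formula and \eqref{tails}, with $R\approx\tau^{-1/8}$, therefore give
\begin{equation}\label{rate1}
\av{\phi_k}-\av{f(x_k)}=h\sum_{j=l}^{n-1}\big(\av{\LL_{y_{j,k}}f(x_k)}+\epsilon\big).
\end{equation}
On the other hand,
\[
\hat u_l=\max_{b>0}\ -b^{-1}\big(\kappa_d+\av{\log\rho_{lh,k}(e^{-bf})}\big),
\]
with the maximum attained at $\hat\theta_l$. Choosing $b=\hat\theta_n$ and differentiating in time, we find
\[
\hat u_n-\hat u_l\le\int_s^t\Big\langle\rho^b_{r,k}\Big(\LL_{y_k(r)}f-\tfrac{\sigma^2b}2(x-y_k(r))^2f'^2\Big)\Big\rangle\,dr .
\]
The $k$th term of the average is at most $C(1+\rho_{r,k}(x^2)+y_k(r)^2)$. By \eqref{tails}, bad coordinates therefore contribute at most $o(1)$. For good $k$, the term is a quadratic polynomial in $y_k(r)$, whose coefficients are within $\epsilon$ of those obtained from $\nu_s$ and $\theta_s$. By \eqref{ystat},
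\begin{equation}\label{rate2}
\hat u_n-\hat u_l\le h\sum_{j=l}^{n-1}\Big[\nu_s\Big(-\lambda(x-m_s)f'+\tfrac{\sigma^2}2\big[(x-m_s)^2+Q_jv_s\big](f''-\theta_sf'^2)\Big)+\epsilon\Big].
\end{equation}
Subtract \eqref{rate2} from \eqref{rate1}, and use \eqref{self} and $Q_j\ge w^2$. Step $j$ contributes at least $h(\Gamma_s(w)-|\epsilon|)$ to the difference.

We always have $\Gamma_s(0)>0$. By the renewal condition, the continuous function $\Gamma$ is thus positive on the compact set $\{(s,w):w(\theta_s-\beta_s)=0\}$. By \eqref{ystat}, our pair $(s,w)$ is within $o(1)$ of this set. Finally, $\av{f(x_k)}\ge\hat u_l-2/\sqrt d$ by Lemma \ref{rem}. Hence there are $\tau,\gamma>0$ such that, for large $d$ and $0<t-s\le\tau$,
\begin{equation}\label{gap}
\av{\phi_k}\ge\hat u_n+\gamma h .
\end{equation}

$\bullet$ \emph{Step 3: Long lags.}
By Lemma \ref{strict}, continuity in $(s,t)$ and the moment bounds, there are $\gamma'>0$ and $\chi\in C_c^\infty$ with $0\le\chi\le f$ such that $\nu_{s,t}(\chi)\ge u_t+\gamma'$ whenever $t-s\ge\tau$. Let $\psi_{s,t}(x)$ be the mean of $\chi(X_t)$ for the drive \eqref{drive}, given $X_s=x$. These functions are bounded in $C^4$, and we include them, for $s,t$ on the grid, among the fixed arrays. Lemma \ref{lin}(3) with $\pi=\delta_{x_k}$ and $g=0$ gives
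\[
\phi_k\ge\psi_{s,t}(x_k)-C\big(1\wedge(1+|x_k|^3)\Delta_k\big).
\]
By \eqref{small} and \eqref{tails}, the last term has average $o(1)$. Also $\av{\psi_{s,t}(x_k)}=\nu_{s,t}(\chi)+o(1)$. So \eqref{gap} holds for $t-s\ge\tau$ as well.

$\bullet$ \emph{Step 4: Fluctuations.}
Condition on $y$ and on the positions at step $l$ of the swarm under consideration. Its multipliers at steps $l,l+1,\dots$ are independent of these data. So for each elite particle, the $f(X^y_{n,k})$ are independent and nonnegative, with means $\phi_k$.

Suppose that the particle satisfies \eqref{tails} and \eqref{gap}; these conditions depend only on the conditioning data. Discard the coordinates with $|x_k|>\lceil1/h\rceil$. Their fraction is $O(h^4)$. By Lemma \ref{lin}(1) and \eqref{tails}, discarding them lowers $\av{\phi_k}$ by $O(h^2)$, and the second moments of the remaining variables have bounded average. For $\xi\ge0$ and $r>0$ one has $\EE e^{-r(\xi-\EE\xi)}\le e^{r^2\EE\xi^2/2}$. Therefore $\TE(X_n^y)\ge(\hat u_n+\gamma h/2)d$, except with probability $e^{-ch^2d}$. A union bound over the $e^{O(h^5d)}$ elite particles and over $l<n$ proves the claim for $l<n$.

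$\bullet$ \emph{Step 5: Earlier steps.}
The statement for $\bw^*$ is symmetric in $l$ and $n$, so it remains to treat $\bw^l$ with $n<l$. Let $B_l(\bw)$ be the event that some particle of $\bw$ is elite at step $l$ and at an earlier step. The events $B_l(\bw^l)$ and $B_l(\bw^*)$ have the same conditional probability $\varpi_l$ given $y_0,\dots,y_{l-1}$, and $\varpi_l=\PP(B_l(\bw^*)\mid y)$. By Steps 1--4 and Markov's inequality, $\max_l\varpi_l\le d^{-1/2}$ on $\Omega$, outside an event of probability $O(Ld^{-1/2})$. Since
\[
\sum_l\PP\big(B_l(\bw^l),\ \varpi_l\le d^{-1/2}\big)\le(L+1)d^{-1/2}\to0,
\]
the proof is complete.
\end{proof}

\section{Mean-field limit for CBO in high dimension}\label{sec5}

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $\rho$ be the solution of \eqref{new}, and assume the renewal condition on $[0,T]$. Then the particles of \eqref{scheme} satisfy the following, in probability as $d\to\infty$.
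\begin{enumerate}
\item For every $r\ge1$ and every bounded Lipschitz $\varphi:\R^r\to\R$,
\[
\max_{nh\le T}\Big|\frac1N\sum_{i=1}^N\varphi(X^i_{n,1},\dots,X^i_{n,r})-\rho_{nh}^{\otimes r}(\varphi)\Big|\to0 .
\]
\item $\displaystyle\max_{nh\le T}\Big|\frac1d\min_i\TE(X_n^i)-u_{nh}\Big|\to0$.
\item $\displaystyle h\sum_{nh\le t}\sum_{i=1}^N(w_n^i)^2\to\int_0^tq_s\,ds$ for every $t\le T$.
\end{enumerate}
\end{thm}

\begin{proof}
$\bullet$ \emph{Step 1: Merging the swarms.}
For a given $y$, let
\[
A_n=\{\omega:\TE(X_n^y(\omega))\le(\hat u_n+h^6)d\},\qquad A=\bigcup_nA_n,\qquad p_n=\pp(A_n).
\]
Every particle in $A_n$ is elite at step $n$. Define a swarm $\hat\bw$ index by index:
\begin{itemize}
\item if $\omega^{n,i}\in A_n$ for some $n$, let $\hat\omega^i=\omega^{n,i}$ for the smallest such $n$;
\item otherwise, if $\omega^{*,i}\notin A$, let $\hat\omega^i=\omega^{*,i}$;
\item otherwise let $\hat\omega^i=\omega^{**,i}$.
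\end{itemize}
Call the index $i$ \emph{clean} if, in the first case, $\hat\omega^i$ lies in only one $A_n$, and, in the third case, $\hat\omega^i\notin A$.

Keep $y$ fixed and let all swarms be independent with law $\pp^{\otimes N}$. On the event that $i$ is clean, the law of $\hat\omega^i$ has density at most $1$ with respect to $\pp$ on $A$. On $A^c$ its density is $(1+\pp(A))\prod_n(1-p_n)\le1$. Different indices are independent, so
\begin{equation}\label{dom}
\EE\big[F(\hat\bw);\ \text{all indices clean}\big]\le\int F\,d\pp^{\otimes N}\qquad\text{for all }F\ge0 .
\end{equation}

$\bullet$ \emph{Step 2: The merged swarm has almost the same consensus points.}
Now let $y$ follow \eqref{resampled}. Each statement in this step holds on $\Omega_K$ outside an event of probability $o(1)$.

Let $J_0$ be the set of indices in the first case above, and $J\supset J_0$ the set of those in the first or third case. By \eqref{count}, $Np_n\le e^{Ch^6d}$, so $|J|\le e^{Ch^6d}$. Likewise, an independent particle is elite at some step with probability at most $e^{Ch^5d}/N$. We use three facts about independence.
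\begin{itemize}
\item Since $\bw^n$ is independent of $\FF_n$, no index has $\omega^{l,i}\in A_l$ and $\omega^{n,i}\in A_n$ with $l<n$.
\item Since $\bw^*$ is independent of $(y,J_0)$, no $\omega^{*,i}$ with $i\in J_0$ is ever elite.
\item Since $\bw^{**}$ is independent of $(y,J)$, no $\omega^{**,i}$ with $i\in J$ is ever elite.
\end{itemize}
Together with Proposition \ref{renewal}, these show that all indices are clean and that, for each $n$:
\begin{itemize}
\item[(a)] $\hat\bw$ and $\bw^n$ have the same particles in $A_n$;
\item[(b)] outside $A_n$, the swarms $\hat\bw$ and $\bw^*$ differ by at most $2|J|$ particles, none of which is elite at step $n$.
\end{itemize}
In all swarms, the initial coordinates are bounded by $d^2$ and the multipliers by $e^{C\sqrt d}$. Also $|\zeta_{n,k}|\le d$. Since a consensus point is a convex combination, induction bounds all coordinates at all steps by $\varrho=e^{C\sqrt d/h}$.

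Fix $n$, and let $W=e^{-\alpha_d\TE(X_n^y)}$. Let $Z$ be the sum of $W$ over $\bw^n$. By Lemma \ref{rem}, $Z\ge e^{-\alpha_d(\hat u_nd+2\sqrt d)}$. Outside $A_n$ we therefore have
\[
W\le W_0:=e^{-\alpha_d(\hat u_n+h^6)d}\le e^{-ch^6d}Z .
\]
The particles in (b) have total weight at most $2|J|e^{-ch^5d}Z\le e^{-ch^6d}Z$.

It remains to compare $\bw^*$ with $\bw^n$ outside $A_n$. For each of the two swarms, consider the sum $S$ of $W\one_{A_n^c}$, and the sums $S_k$ of $W\one_{A_n^c}X^y_{n,k}\one_{|X^y_{n,k}|\le\varrho}$. Given $y_0,\dots,y_{n-1}$, these have the same means for both swarms. If $\bar S$ is the mean of $S$, their variances are at most $W_0\bar S$ and $\varrho^2W_0\bar S$ respectively. By Chebyshev's inequality, w.h.p.\ all of them lie within $d$ standard deviations of their means. In particular $\bar S\le2Z+d^2W_0\le3Z$, so all deviations are at most $Cd\varrho\,e^{-ch^6d}Z$. Since $\log\varrho=o(h^6d)$, we conclude that
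\begin{equation}\label{close}
\sum_{k=1}^d|M_{n,k}(y,\hat\bw)-M_{n,k}(y,\bw^n)|\le e^{-ch^6d}\qquad\text{for all }n\le L .
\end{equation}
Letting $K\to\infty$, the event $\mathcal G$ that all indices are clean and $e^{-ch^6d}$ in \eqref{close} can be replaced by $\delta/d$ has probability tending to $1$.

Assertions (1)--(3) hold for the positions $X_n^y(\hat\omega^i)$. For (1), given $y$ the positions of $\bw^*$ are i.i.d.\ with law $P_n$, and $|J|/N\to0$. The coordinates are exchangeable, so \eqref{small} gives $\sup_t\|\rho_{t,k}-\rho_t\|_*\to0$ for each fixed $k$. Assertion (2) follows from (a), Lemma \ref{rem} and \eqref{small}. For (3), the total weights of $\hat\bw$ and $\bw^n$ agree up to a factor $1+o(1)$, and each particle outside $A_n$ has normalized weight $o(1)$. By (a), the sum of the squared weights of $\hat\bw$ is $Q_n+o(1)$, and Proposition \ref{conv} applies.

$\bullet$ \emph{Step 3: Change of measure.}
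Consider the perturbed algorithm $y_n=M_n(y,\bw)+\delta\zeta_n$, which uses a \emph{single} swarm $\bw$. Let $\PP'$ be the law of $(y,\bw)$, and let $g_\delta(x)=(2\delta)^{-d}e^{-\sum_k|x_k|/\delta}$. Because $M_n$ depends only on earlier values of $y$, the law $\PP'$ has density $\prod_ng_\delta(y_n-M_n(y,\bw))$ with respect to $dy\otimes\pp^{\otimes N}$. In the same way, the resampled scheme has density $\prod_ng_\delta(y_n-M_n(y,\bw^n))$ with respect to $dy$ and the product law of all its swarms. Write $\EE_0$ for the integral over that product law. For every measurable set $\mathcal S$, \eqref{dom} and the definition of $\mathcal G$ give
\begin{align*}
\PP'(\mathcal S)&\ge\int\EE_0\Big[\one_{\mathcal G}\one_{\mathcal S}(y,\hat\bw)\prod_ng_\delta\big(y_n-M_n(y,\hat\bw)\big)\Big]dy\\
&\ge e^{-(L+1)/d}\int\EE_0\Big[\one_{\mathcal G}\one_{\mathcal S}(y,\hat\bw)\prod_ng_\delta\big(y_n-M_n(y,\bw^n)\big)\Big]dy
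=e^{-(L+1)/d}\,\PP\big(\mathcal G,\ (y,\hat\bw)\in\mathcal S\big).
\end{align*}
By Step 2, assertions (1)--(3) hold for the perturbed algorithm.

$\bullet$ \emph{Step 4: Removing the perturbation.}
Run \eqref{scheme} with the same swarm $\bw$. As in Step 2, with probability tending to $1$ the multipliers are at most $e^{C\sqrt d}$, all $|\zeta_{n,k}|\le d$, and both systems stay in $[-\varrho,\varrho]^{Nd}$. On this cube, the consensus point is Lipschitz in the supremum norm with constant $C\alpha_dd\varrho^2\le e^{C\sqrt d/h}$. After $L$ steps the two systems differ by at most
\[
\delta\,e^{C\sqrt d/h^2}\le\exp(-d^{13/20}+Cd^{3/5}).
\]
This still tends to zero after multiplication by $\alpha_dd\varrho$. So the positions, the costs and the logarithms of the weights all differ by $o(1)$, and (1)--(3) hold for \eqref{scheme}.
\end{proof}

\section{The particle threshold and convergence to the minimizer}\label{sec6}

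\begin{proposition}\label{suff}
The renewal condition holds in each of the following cases.
\begin{itemize}
\item[(a)] $0<c_1\le f''\le c_2$ and $\sigma^2c_2\le\lambda c_1$. Here $\alpha$, $\kappa$ and $T$ are arbitrary.
\item[(b)] $f$ has a unique minimizer $x^*$, $f''(x^*)>0$, and $\kappa\ge\kappa_0$. Here $\kappa_0$ depends on $f,\rho_0,\lambda,\sigma,T$, but not on $\alpha$.
\end{itemize}
\end{proposition}

\begin{proof}
If $\theta_t\le\alpha$, then $m_t$ and $v_t$ are the mean and variance of $\nu_t$. In case (a), the first two terms of $\Gamma_t(w)$ sum to at least $(\lambda c_1-\sigma^2c_2)wv_t\ge0$, and the third is positive.

In case (b), Proposition \ref{wp} and Lemma \ref{lin}(2) show that the densities $\rho_t$ are bounded, Lipschitz, and bounded below near $x^*$, uniformly in $t\le T$, $\alpha$ and $\kappa$. Also $f(x)\ge c(x-x^*)^2$. By Laplace's method, $\sqrt{bf''(x^*)}\,(x-x^*)$ under $\rho_t^b$ converges to a standard Gaussian as $b\to\infty$, with all moments and with the same uniformity. Since $\theta_t\ge\kappa/\rho_t(f)\ge c\kappa$, we obtain, uniformly over $w$ and the times with $\theta_t\le\alpha$,
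\[
\theta_t\Gamma_t(w)\to\lambda w+\tfrac{\sigma^2}2(3-2w+w^2)\ge\sigma^2\qquad\text{as }\kappa\to\infty.\qedhere
\]
\end{proof}

\begin{cor}\label{threshold}
Let $\alpha<\infty$, let $\bar\rho$ solve \eqref{classical}, and put $\kappa_*=\max_{t\le T}H(\bar\rho_t,\alpha)$.
\begin{enumerate}
\item If $\kappa>\kappa_*$, then Theorem \ref{main}(1) holds with $\bar\rho$ in place of $\rho$, without further conditions.
\item If $\kappa<\kappa_*$ and the renewal condition holds, then Theorem \ref{main}(1) with $\bar\rho$ in place of $\rho$ is false, already for $r=1$.
\item If $f$ has a unique minimizer $x^*$ and $f''(x^*)>0$, then $\kappa_*=\frac12\log\alpha+O(1)$ as $\alpha\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
If $\kappa>\kappa_*$, then $\bar\rho$ solves \eqref{new} with $\theta_t>\alpha$ on $[0,T]$. So $\rho=\bar\rho$, and the renewal condition is vacuous.

Let $\kappa<\kappa_*$ and suppose that $\rho=\bar\rho$ on $[0,T]$. Comparing the time derivatives of the first moments gives $m_t=\bar m_t$. The second moments then give $q_tv_t=0$. But $\theta_t<\alpha$ at some time, and there $q_tv_t>0$. Thus $\rho\ne\bar\rho$, and (2) follows from Theorem \ref{main}.

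For (3), Laplace's method as above gives $\alpha\bar\rho_t^\alpha(f)\to\frac12$ and $\bar\rho_t(e^{-\alpha f})\asymp\alpha^{-1/2}$, uniformly in $t\le T$.
\end{proof}

For example, take the Rastrigin cost $f(x)=x^2+10(1-\cos2\pi x)$, Gaussian initial data, any $\lambda,\sigma>0$, and large $\alpha$. Throughout the range $\kappa_0\le\kappa<\kappa_*=\frac12\log\alpha+O(1)$, the algorithm follows \eqref{new} and not \eqref{classical}.

If $\alpha_d\to\infty$, the swarm is frozen at all times, for every $\kappa$. Our last result shows that it can nevertheless reach the minimizer.

\begin{thm}\label{longtime}
Let $\alpha=\infty$ and $\kappa>0$, and assume case (a) of Proposition \ref{suff}. Then $\rho_t(f)$ decreases to $0$ as $t\to\infty$. Consequently, for every $\varepsilon>0$ there is a time $T$, independent of $d$, such that
\[
\PP\Big(\min_i\TE(X^i_{\lfloor T/h\rfloor})\le\varepsilon d\Big)\to1\qquad\text{as }d\to\infty .
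\]
\end{thm}

\begin{proof}
Let $F_t=\rho_t(f)$. Strong convexity gives
\[
(x-m_t)f'(x)\ge f(x)-f(m_t)+\tfrac{c_1}2(x-m_t)^2,\qquad f(m_t)\le u_t-\tfrac{c_1}2v_t .
\]
Jensen's inequality gives $\kappa\le\theta_t(F_t-u_t)$. Since $q_t=1$ and $\sigma^2c_2\le\lambda c_1$, equation \eqref{new} yields
\begin{equation}\label{decay}
F_t'\le-\lambda(F_t-u_t)\le-\lambda\kappa/\theta_t .
\end{equation}
Thus $F_t$ decreases to some $F_\infty$, and $m_t$, $v_t$ are bounded on $[0,\infty)$.

We claim that $\rho_t(x)\ge e^{-C(1+t)}$ on each compact set. Use \eqref{affine} and \eqref{density} from the Appendix. Let $\mathbb Q$ be the measure under which $B$ has a constant drift $b$, chosen so that $\EE_{\mathbb Q}\Phi_s^{-2}=e^{-2s}$. Then $\EE_{\mathbb Q}Y_t^2\le C$. For large $C$, the event
\[
\{|Y_t|\le C,\ \ C^{-1}\le\Phi_t\le e^{C(1+t)}\}
\]
has $\mathbb Q$-probability at least $\frac12$. By the Cauchy--Schwarz inequality, its $\PP$-probability is at least $\frac14e^{-b^2t}$. Restricting \eqref{density} to this event proves the claim.

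Suppose that $F_\infty>0$. Integrating over $\{f\le F_\infty/4\}$ gives
\[
\theta_tu_t\le-\log\rho_t(e^{-\theta_tf})\le\theta_tF_\infty/4+C(1+t).
\]
So at each time, either $u_t\le F_\infty/2$ or $\theta_t\le C(1+t)$. In both cases \eqref{decay} gives $F_t'\le-c/(1+t)$, which is impossible since $F_t\ge0$. Hence $F_\infty=0$. The last assertion follows from $u_t\le F_t$ and Theorem \ref{main}(2).
\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{lin}]
Part (1) follows from It\^o's formula, Young's inequality and Gronwall's inequality.

By variation of constants, $X_t=\Phi_t(X_0+Y_t)$, where
\begin{equation}\label{affine}
\Phi_t=e^{\sigma B_t-(\lambda+\sigma^2/2)t},\qquad Y_t=\int_0^t\Phi_s^{-1}\Big((\lambda+\sigma^2)a\,ds-\sigma a\,dB+\sigma\sqrt{z-a^2}\,dW\Big).
\end{equation}
Hence $X_t$ has the density
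\begin{equation}\label{density}
x\mapsto\EE\big[\Phi_t^{-1}\rho_0(x/\Phi_t-Y_t)\big].
\end{equation}
The density $\rho_0$ is positive, Lipschitz and bounded, and $\EE Y_t^2\le C\int_0^tz$. This proves (2).

For (3) we use duality with the backward equation, as in the uniqueness proof of \cite[Appendix]{HQ}. Let $\|\varphi\|_{C^4}\le1$, and let $\psi_r(x)$ be the mean of $\varphi(X_t)$ for the drive $(a',z')$, given $X_r=x$. The flow is affine in $x$, with a slope that does not depend on the drive. Hence $\|\psi_r\|_{C^4}\le C$ uniformly in the drive. Since $\partial_r\psi=-\LL_{a',z'}\psi$, differentiating $\pi_r(\psi_r)$ gives
\[
\pi'_t(\varphi)-\pi_t(\varphi)=\int_s^t(a'-a,\ z'-z)\cdot k(r)\,dr,\qquad k(r)=\Big(\pi_r(\lambda\psi_r'-\sigma^2x\psi_r''),\ \tfrac{\sigma^2}2\pi_r(\psi_r'')\Big).
\]
We have $|k|\le C(1+\pi(|x|^3))$. Differentiating $k$ in time involves at most four derivatives of $\psi$ and coefficients of cubic growth. Therefore $|\dot k(r)|\le C(1+\pi(|x|^3))(1+z'(r))$. Estimate the term with $g$ directly, and integrate the term with $\tilde g$ by parts.
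\end{proof}

\end{document}
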